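\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\pdd}{pdd}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lrmax}{lrmax}
\DeclareMathOperator{\gen}{Gen}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\F}{{}_1F_1}

\begin{document}
\begin{center}
{\bf\large Peaks and Double Descents of Iterated Subwords of Permutations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Fu used a context-free grammar to find the joint distribution of exterior peaks
and proper double descents of a permutation. We extend her formula to chains of
subwords. Keep the letters of any prescribed types among peaks, valleys, double
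rises and double descents, and repeat this operation $m$ times, with a new choice
of types at each step. We determine the joint distribution of exterior peaks and
proper double descents in all the $m+1$ words. Its generating function is a
product of $m+1$ factors, each given by a linear differential system of order two.
When the peaks are kept at every step, we give a grammar and a refined formula
that also contains the results of Fu--Li and of Ji. For a permutation together
with its word of peaks, we obtain a closed form in confluent hypergeometric
functions. Finally, we prove that the smallest grammar for $m$ iterations of the
word of peaks has exactly $m+2$ variables.

\section{Introduction}

In this paper we count exterior peaks and proper double descents simultaneously
in a permutation and in a chain of its subwords. Let
$\sigma=\sigma_1\cdots\sigma_n$ be a word of distinct positive numbers, and put
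$\sigma_0=0$ and $\sigma_{n+1}=\infty$. The step from $\sigma_i$ to $\sigma_{i+1}$
is of \emph{kind} $1$ if it is a rise and of kind $2$ if it is a descent. The
\emph{type} of a letter is the pair formed by the kinds of the steps that enter
and leave it. The letters of types
\[
(1,1),\quad (1,2),\quad (2,1),\quad (2,2)
\]
are the \emph{double rises}, the \emph{exterior peaks} (peaks for short), the
\emph{valleys} and the \emph{proper double descents}. We write $\dr(\sigma)$,
$\ep(\sigma)$ and $\pdd(\sigma)$ for the numbers of double rises, peaks and proper
double descents. The first and last steps are rises, so there are also
$\ep(\sigma)$ valleys.

Let $\Sn$ be the set of permutations on $[n]$. Fu \cite{Fu} unified formulas of
Gessel \cite{Gessel} and of Elizalde and Noy \cite{EN} as follows.

\begin{thm}[Fu \cite{Fu}]\label{fu}
Let $\Theta=\sqrt{(y+w)^2-4x}$. Then
\[
\sum_{n\ge0}\frac{t^n}{n!}\sum_{\pi\in\Sn}x^{\ep(\pi)}y^{\pdd(\pi)}w^{\dr(\pi)}
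=\frac{2\Theta e^{(w-y+\Theta)t/2}}{y+w+\Theta-(y+w-\Theta)e^{\Theta t}}.
\]
\end{thm}

Her four-variable form results on replacing $x$ by $xz$ and multiplying by $z$.
She also deduced from it the formula of Carlitz and Scoville \cite{CS}. Several
refinements have appeared since. Fu and Li \cite{FL} separated the peaks of pattern
132 from those of pattern 231, and were led to parabolic cylinder functions.
Ji \cite{Ji} added the numbers of left-to-right and right-to-left maxima. Pan and
Zeng \cite{PZ} added the inversion number to the Carlitz--Scoville formula, and Xu
and Zeng \cite{XZ} gave continued fractions for $(p,q)$-analogues of Ji's
polynomials. See Chen \cite{Chen26} for a survey of the grammatical approach.

In these results the peaks and double descents are those of $\pi$ itself. Much
less is known about the word formed by the peaks of $\pi$. Janson, Lavault and
Louchard \cite{JLL} met this word in a leader election problem. They observed that
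its letters are not in uniformly random order, so Theorem \ref{fu} cannot simply be
applied twice, and they stated the asymptotic mean of its number of peaks.
Kovchegov and Zaliapin \cite{KZ}, in the language of trees, expressed the
corresponding densities for all iterations through a system of differential
equations.

We consider the full joint distribution, for subwords of any types. For a set $S$
of types, let $\sigma|_S$ be the subword of $\sigma$ formed by the letters whose
type is in $S$. Fix $m\ge0$ and sets of types $S_0,\ldots,S_{m-1}$. Put
$\pi^{(0)}=\pi$ and $\pi^{(k+1)}=\pi^{(k)}|_{S_k}$, the types being computed afresh
in each word. We call $k$ the \emph{level} of $\pi^{(k)}$, and define
\begin{equation}\label{P}
P_n=\sum_{\pi\in\Sn}\ \prod_{k=0}^m
x_k^{\ep(\pi^{(k)})}\,y_k^{\pdd(\pi^{(k)})}\,w_k^{\dr(\pi^{(k)})}.
\end{equation}
For instance, one may take the peaks of $\pi$, then the double descents of that
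word, and then the descent tops of the result. To state the generating function,
let $\circ$ denote the entrywise product of matrices, and put
\[
X_k=\begin{pmatrix}w_k&1\\ x_k&y_k\end{pmatrix},\qquad
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_m=\emptyset .
\]

\begin{thm}\label{main}
Define matrices $M_k(s,t)$ and $U_k(s,t)$ for $0\le k\le m$ as follows, starting
from $M_0=X_0$. Write $M_k=K_k+N_k$, where $K_k$ vanishes outside the positions in
$S_k$ and $N_k$ vanishes at these positions. Let
\begin{equation}\label{system}
\frac{\partial U_k}{\partial s}=U_kN_kJ,\qquad
U_k(0,t)=\begin{pmatrix}1&c_k(t)\\0&1\end{pmatrix},
\end{equation}
where $c_k(t)$ is determined by $(U_k)_{12}(t,t)=0$. For $k<m$, let
\[
M_{k+1}=X_{k+1}\circ\bigl(U_kK_kJU_k^{-1}J\bigr).
\]
Then
\begin{equation}\label{product}
\sum_{n\ge0}P_n\frac{t^n}{n!}=\prod_{k=0}^m(U_k)_{11}(t,t).
\end{equation}
\end{thm}

Theorem \ref{fu} is the case $m=0$. As far as we know, the distribution \eqref{P}
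has not been studied before for $m\ge1$. For \emph{iterated peaks}, that is, when
$S_0=\cdots=S_{m-1}=\{(1,2)\}$, we can also record the patterns of the valleys at
every level and the left-to-right maxima. The case $m=0$ of this refinement gives
the generating functions of Fu--Li and of Ji. We do not treat the $q$-analogues of
\cite{PZ,XZ}.

Section 2 contains a grammar and a grammatical labeling for iterated peaks. In
Section 3 we derive their generating function, with a closed form for $m=1$.
Theorem \ref{main} is proved in Section 4. In Section 5 we find the least number of
variables of a grammar for iterated peaks.

\section{A Grammatical Labeling for Iterated Peaks}

In this section and the next, $\pi^{(k+1)}$ is the word of peaks of $\pi^{(k)}$.
For $m=1$, the polynomials \eqref{P} begin with
\begin{align*}
P_1&=w_0,\qquad P_2=w_0^2+x_0w_1,\qquad P_3=w_0^3+x_0(4w_0+y_0)w_1,\\
P_4&=w_0^4+x_0(11w_0^2+6y_0w_0+y_0^2)w_1+x_0^2(3w_1^2+2x_1).
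\end{align*}
The last term comes from $2143$, $3142$, $3241$, $4132$ and $4231$, whose words of
peaks are $24$, $34$, $34$, $43$ and $43$.

A valley has \emph{pattern} 213 if its left neighbor is smaller than its right
neighbor, and pattern 312 otherwise. Let $\val_{213}$ and $\val_{312}$ count the
valleys of each pattern, and let $\lrmax$ count left-to-right maxima. Define
\[
Q_n=\sum_{\pi\in\Sn}\alpha^{\lrmax(\pi)}\prod_{k=0}^m
u_k^{\val_{213}(\pi^{(k)})}\,v_k^{\val_{312}(\pi^{(k)})}\,
y_k^{\pdd(\pi^{(k)})}\,w_k^{\dr(\pi^{(k)})}.
\]
Thus $Q_n=P_n$ when $\alpha=1$ and $u_k=v_k=x_k$.

Following Chen \cite{Chen93}, a \emph{context-free grammar} assigns a Laurent
polynomial to each of its variables. Its \emph{formal derivative} $D$ is the
derivation that extends this assignment. Our variables are $z$ and $a_k,b_k$ for
$1\le k\le m+1$, while the weights $\alpha,u_k,v_k,y_k,w_k$ are constants. Put
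\[
a_0=b_0=1,\qquad r_k=\sum_{j<k}(y_jb_j+w_ja_j).
\]
Let $G_m$ be the following grammar, where $0\le k\le m$ and $\delta_{km}$ is the
Kronecker delta:
\begin{align*}
z&\rightarrow \alpha z\,(w_0a_0+\cdots+w_ma_m+a_{m+1}),\\
a_{k+1}&\rightarrow u_ka_kb_k+y_kb_ka_{k+1}+w_ka_kb_{k+1}+r_ka_{k+1}
        +\delta_{km}a_{m+1}b_{m+1},\\
b_{k+1}&\rightarrow v_ka_kb_k+y_kb_ka_{k+1}+w_ka_kb_{k+1}+r_kb_{k+1}
        +\delta_{km}a_{m+1}b_{m+1}.
\end{align*}
Write $[g]_0$ for the value of a polynomial $g$ at $z=1$ and $a_k=b_k=0$ $(k\ge1)$.

\begin{thm}\label{grammar}
For $n\ge0$, we have $[D^n(z)]_0=Q_n$.
\end{thm}

For example, when $m=1$ we get $[D^2(z)]_0=\alpha^2w_0^2+\alpha u_0w_1$, and the two
terms correspond to $12$ and $21$.

The proof uses a grammatical labeling, a notion due to Chen and Fu \cite{CF},
together with the classical decomposition of a word at its largest letter. We allow
three \emph{frames}, that is, three choices of the end letters $\sigma_0$ and
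$\sigma_{n+1}$. The frame $z$ is $(0,\infty)$, as before. In the frames $a$ and $b$
both end letters exceed all letters of $\sigma$, with $\sigma_0<\sigma_{n+1}$ in the
frame $a$ and $\sigma_0>\sigma_{n+1}$ in the frame $b$. The words $\sigma^{(k)}$ are
formed with the same frame at every level.

Suppose that a letter occurs in $\sigma^{(k)}$ but not in $\sigma^{(k+1)}$, where
$k\le m$. Label it $u_k$, $v_k$, $y_k$ or $w_k$ according as it is a valley of
pattern 213, a valley of pattern 312, a double descent or a double rise of
$\sigma^{(k)}$. Label all other letters $1$. The \emph{weight} of a framed word is
the product of its labels, multiplied in the frame $z$ by $\alpha^{\lrmax(\sigma)}$.
For example, let $m=2$ and $\pi=519273648$ in the frame $z$. Then $\pi^{(1)}=5976$
and $\pi^{(2)}=9$, and the labeling is
\[
\begin{array}{ccccccccc}
5&1&9&2&7&3&6&4&8\\
w_1&u_0&w_2&v_0&y_1&v_0&u_1&u_0&w_0
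\end{array}.
\]

The frames $a$ and $b$ give the same words $\sigma^{(k)}$. The \emph{order} of
$\sigma$ is the least $k\le m$ for which $\sigma^{(k)}$ is empty in these frames, and
is $m+1$ if there is no such $k$. To a word in the frame $z$ we attach the variable
$z$. To a word of order $k$ in the frame $a$ or $b$ we attach $a_k$ or $b_k$,
respectively.

\begin{proof}[Proof of Theorem \ref{grammar}]
Let $\langle\xi\rangle_n$ be the total weight of the framed permutations on $[n]$ to
which $\xi$ is attached. We show by induction on $n$ that
$\langle\xi\rangle_n=[D^n(\xi)]_0$ for every $\xi$. Only the empty word has order
$0$. This settles the case $n=0$, and also the constants $\xi=a_0,b_0$.

Write a nonempty framed word as $\sigma=\sigma'\ell\sigma''$, where $\ell$ is the
largest letter. Let $i$ and $j$ be the orders of $\sigma'$ and $\sigma''$, except
that we put $i=\infty$ in the frame $z$. As long as $\ell$ is present, it acts as a
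large end letter for both $\sigma'$ and $\sigma''$. It is entered by a rise at the
levels below $i$, and left by a descent at the levels below $j$. Hence it is a peak
at the levels below $\min(i,j)$.

If $\min(i,j)\le m$, then $\ell$ is deleted at level $\min(i,j)$. It is there a
double descent if $i<j$, a double rise if $i>j$, and a valley forming the whole word
if $i=j$. At later levels at most one of the two sides remains, and it has the frame
of $\sigma$. In the frames $a$ and $b$, the order of $\sigma$ is therefore $i+1$ if
$i=j\le m$, and $\max(i,j)$ otherwise.

The frames $a$ and $b$ give different labels only at a level where the word has a
single letter. For $\sigma''$ this can only be level $j-1$, and $\ell$ is present at
that level exactly when $j\le i+1$. So $\sigma''$ is labeled as in the frame $a$ if
$j\le i+1$, and as in the frame of $\sigma$ otherwise. In the same way, $\sigma'$ is
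labeled as in the frame $b$ if $i\le j+1$, and as in the frame of $\sigma$ otherwise.

The words of order $k+1$ in the frame $a$ thus fall into the following cases.
\[
\begin{array}{l|c|c|c}
(i,j)&\sigma'&\text{label of }\ell&\sigma''\\ \hline
(k,k)&b_k&u_k&a_k\\
(k,k+1)&b_k&y_k&a_{k+1}\\
(k+1,k)&b_{k+1}&w_k&a_k\\
(i,k+1),\ i<k&b_i&y_i&a_{k+1}\\
(k+1,j),\ j<k&a_{k+1}&w_j&a_j\\
(m+1,m+1),\text{ if }k=m&b_{m+1}&1&a_{m+1}
\end{array}
\]
The rows are the terms of the rule for $a_{k+1}$. In the frame $b$, we replace $u_k$
by $v_k$ in the first row, and $a_{k+1}$ by $b_{k+1}$ in the fourth and fifth rows.
This gives the rule for $b_{k+1}$. In the frame $z$, the words $\sigma'$ and
$\sigma''$ carry $z$ and $a_j$, and $\ell$ has label $w_j$ if $j\le m$ and $1$ if
$j=m+1$. Since $\lrmax(\sigma)=\lrmax(\sigma')+1$, this gives the rule for $z$.

Choosing the set of letters of $\sigma'$, we conclude that
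\[
\langle\xi\rangle_{n+1}=\sum_{c\,\xi'\xi''}c\sum_{l=0}^n\binom nl
\langle\xi'\rangle_l\langle\xi''\rangle_{n-l},
\]
where $c\,\xi'\xi''$ runs over the terms of the rule for $\xi$. By the Leibniz
formula, $[D^{n+1}(\xi)]_0$ satisfies the same recurrence.
\end{proof}

\section{The Generating Functions for Iterated Peaks}

For a polynomial $g$, put $\gen(g,t)=\sum_{n\ge0}[D^n(g)]_0\,t^n/n!$. The map
$g\mapsto\gen(g,t)$ is a ring homomorphism that turns $D$ into $d/dt$. Let $A_k$,
$B_k$ and $R_k$ be the images of $a_k$, $b_k$ and $r_k$, so that
\[
A_0=B_0=1,\qquad R_k=\sum_{j<k}(y_jB_j+w_jA_j).
\]
In this section $\int$ denotes integration from $0$ to $t$. Put $E_k=\exp\int R_k$,
and for $0\le k\le m$ put
\[
\Delta_k=(u_k-v_k)E_k\int\frac{A_kB_k}{E_k},\qquad H_k=A_k(u_kB_k-w_k\Delta_k).
\]
The next theorem shows that the levels below $m$ require only quadratures.

\begin{thm}\label{peaks}
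For $0\le k<m$,
\begin{equation}\label{quad}
A_{k+1}=E_{k+1}\int\frac{H_k}{E_{k+1}},\qquad B_{k+1}=A_{k+1}-\Delta_k.
\end{equation}
Moreover,
\begin{equation}\label{genQ}
\sum_{n\ge0}Q_n\frac{t^n}{n!}
=\left(\frac{\exp\int(w_0A_0+\cdots+w_mA_m)}{f(t)}\right)^{\alpha},
\end{equation}
where
\begin{equation}\label{ode}
f''-(R_{m+1}-\Delta_m)f'+H_mf=0,\qquad f(0)=1,\quad f'(0)=0.
\end{equation}
\end{thm}

\begin{proof}
For $0\le k\le m$, the grammar gives
\[
D(a_{k+1}-b_{k+1})=(u_k-v_k)a_kb_k+r_k(a_{k+1}-b_{k+1}).
\]
As $A_{k+1}(0)=B_{k+1}(0)=0$, it follows that $A_{k+1}-B_{k+1}=\Delta_k$. The rule
for $a_{k+1}$ now becomes
\[
A_{k+1}'=H_k+R_{k+1}A_{k+1}+\delta_{km}A_{m+1}(A_{m+1}-\Delta_m).
\]
For $k<m$ this is linear and yields \eqref{quad}. For $k=m$, let
$f=\exp(-\int A_{m+1})$. Then $f'=-A_{m+1}f$ and $f''=(A_{m+1}^2-A_{m+1}')f$, which
gives \eqref{ode}. By the rule for $z$,
\[
\frac{\gen'(z,t)}{\gen(z,t)}=\alpha\Bigl(w_0A_0+\cdots+w_mA_m-\frac{f'}{f}\Bigr).
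\]
Integrating and applying Theorem \ref{grammar}, we obtain \eqref{genQ}.
\end{proof}

Let $m=0$, and drop the subscripts. The generating function is
$(e^{wt}/f)^\alpha$, where
\[
f''-\bigl(y+w-(u-v)t\bigr)f'+\bigl(u-w(u-v)t\bigr)f=0 .
\]
For $\alpha=1$ and $u=v=x$ the coefficients are constant, and we recover Theorem
\ref{fu}. Reverse-complementation preserves $\pdd$ and $\dr$, and turns valleys of
patterns 213 and 312 into peaks of patterns 132 and 231. So for $\alpha=1$ and
arbitrary $u,v$ we get the generating function of Fu and Li \cite[Theorem 1.5]{FL}.

Ji works with permutations on $[n+1]$ in the frame $(0,0)$. Here $n+1$ is a peak at
every level. It separates a word in the frame $z$ from the reversal of another such
word. Give weights $\alpha$ and $\beta$ to the left-to-right and right-to-left maxima
other than $n+1$. For every $m$, the generating function is then the product of
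\eqref{genQ} and its image under $\alpha\mapsto\beta$, $u_k\leftrightarrow v_k$,
$y_k\leftrightarrow w_k$. For $m=0$ and $u=v$ this is
$e^{(\alpha w+\beta y)t}f^{-\alpha-\beta}$, which is Ji's formula in the form
\cite[(1.4)]{XZ}.

We next solve \eqref{ode} for a permutation together with its word of peaks. As
usual, $\F(a;b;\zeta)=\sum_{n\ge0}(a)_n\zeta^n/((b)_n\,n!)$, where $(a)_n$ is the
rising factorial.

\begin{thm}\label{kummer}
Let $m=1$ and $h=y_0+w_0$. Define $\lambda,\mu,\kappa,p,q$ by
\[
\lambda+\mu=y_1+w_1,\quad \lambda\mu=x_1,\quad
\kappa=\frac{(\lambda-\mu)x_0}{h^2},\quad p+q=1-\kappa,\quad pq=\frac{\mu x_0}{h^2},
\]
and assume that $h\ne0$ and $p-q\notin\mathbb Z$. Put
\[
\phi_{p,q}(t)=q\,e^{pht}\,\F(p;1+p-q;\kappa e^{ht})\,\F(q+1;1+q-p;\kappa).
\]
Then
\[
\sum_{n\ge0}P_n\frac{t^n}{n!}
=\frac{(q-p)\exp\bigl(\kappa+w_0t+(w_1-\mu)x_0(e^{ht}-1-ht)/h^2\bigr)}
{\phi_{p,q}(t)-\phi_{q,p}(t)} .
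\]
\end{thm}

Since the $P_n$ are polynomials, the excluded values are covered by taking limits.

\begin{proof}
Here $\Delta_0=\Delta_1=0$ and $A_1=B_1=C$, where $C=x_0(e^{ht}-1)/h$. Equation
\eqref{ode} reads
\[
f''-\bigl(h+(\lambda+\mu)C\bigr)f'+\lambda\mu C^2f=0.
\]
Put $f=g\exp(\mu\int C)$. Using $C'=x_0+hC$, we find that
\begin{equation}\label{geq}
g''-\bigl(h+(\lambda-\mu)C\bigr)g'+\mu x_0g=0,\qquad g(0)=1,\quad g'(0)=0.
\end{equation}
By \eqref{genQ}, the generating function is $\exp(w_0t+(w_1-\mu)\int C)/g$.

Let $\zeta=\kappa e^{ht}$ and $\theta=h^{-1}d/dt$. Since
$(\lambda-\mu)C=h(\zeta-\kappa)$, equation \eqref{geq} is
\[
(\theta-p)(\theta-q)g=\zeta\,\theta g .
\]
Comparing coefficients of $e^{pht}\zeta^n$ shows that
$\psi_p=e^{pht}\F(p;1+p-q;\zeta)$ is a solution, and that
\[
\psi_p'=hp\,e^{pht}\F(p+1;1+p-q;\zeta).
\]
Exchanging $p$ and $q$ gives a second solution $\psi_q$. Their Wronskian
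$\psi_p\psi_q'-\psi_p'\psi_q$ has the form $he^{(p+q)ht}W(\zeta)$, where $W$ is a
power series with $W(0)=q-p$. By \eqref{geq}, the logarithmic derivative of the
Wronskian is $h(p+q+\zeta)$. Hence $W(\zeta)=(q-p)e^\zeta$, and
\[
g=\frac{\psi_q'(0)\psi_p-\psi_p'(0)\psi_q}{h(q-p)e^\kappa}
=\frac{\phi_{p,q}-\phi_{q,p}}{(q-p)e^{\kappa}}.\qedhere
\]
\end{proof}

For $x_1=y_1=w_1=1$ we have $\kappa=0$. All the hypergeometric factors are then equal
to $1$, and Theorem \ref{kummer} reduces to Theorem \ref{fu}.

If only the last word is of interest, Theorem \ref{peaks} takes a short form.

\begin{cor}\label{last}
Let $A_0=1$, and let $A_{k+1}'=A_k^2+2(A_0+\cdots+A_k)A_{k+1}$ with $A_{k+1}(0)=0$
for $k<m$. Put $T=A_0+\cdots+A_m$. Then
\[
\sum_{n\ge0}\frac{t^n}{n!}\sum_{\pi\in\Sn}x^{\ep(\pi^{(m)})}y^{\pdd(\pi^{(m)})}
=\frac1{g(t)},
\]
where $g(0)=1$, $g'(0)=-1$ and
\[
g''+(1-y)A_m(g'+Tg)+(x-1)A_m^2g=0 .
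\]
\end{cor}

\begin{proof}
Take $u_m=v_m=x$ and $y_m=y$, and set all other weights equal to $1$. Then
$R_{m+1}=2T+(y-1)A_m$ and $H_m=xA_m^2$. Summing the equations for the $A_k$ gives
$T'=T^2-A_m^2$. Now substitute $f=g\exp\int T$ in \eqref{genQ} and \eqref{ode}.
\end{proof}

For $m=0$ and $x=1$ this is the equation of Elizalde and Noy. The partial sums of the
unweighted series $A_k$ in Corollary \ref{last} are the functions $h_k$ of Kovchegov
and Zaliapin \cite{KZ}. As a check, the derivative of $1/g$ with respect to $x$ at
$x=y=1$ is $(1-t)^{-2}\int_0^t(t-s)(1-s)A_m(s)^2\,ds$. The mean of $\ep(\pi^{(m)})$
is therefore asymptotic to $n\int_0^1(1-s)^2A_m(s)^2\,ds$. For $m=1$ the integral is
$(3e^4-48e^2+233)/384$, the constant given in \cite{JLL,KZ}.

\section{The Generating Functions for Arbitrary Subwords}

If the peaks are deleted, the two sides of the largest letter meet, and the labeling
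of Section 2 no longer applies. We work instead with words of real numbers, as
Ehrenborg, Kitaev and Perry \cite{EKP} do for consecutive patterns. We let the weight
of a letter depend on its value as well as its type. This larger class of weights
turns out to be closed under the passage to $\sigma|_S$.

Fix $t>0$, and consider words with letters in $(0,t)$. The end letter $\infty$ may
be replaced by $t$. For a continuous $2\times2$ matrix function $M$ on $[0,t]$, give a
letter $s$ of type $(i,j)$ the weight $M_{ij}(s)$, and let $M[\sigma]$ be the product
of the weights of the letters of $\sigma$. We write $\int d\sigma$ for the sum over
$n\ge0$ of the integrals over $(0,t)^n$. Below, all integrands are bounded by $L^n$
on words of length $n$, for a constant $L$. We take $t$ small, so that all the sums
converge absolutely.

\begin{lem}\label{extract}
Let $S$ be a set of types. Write $M=K+N$, where $K$ vanishes outside $S$ and $N$
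vanishes on $S$. Suppose that $U'=UNJ$ on $[0,t]$, that $U(0)$ is upper triangular
with unit diagonal, and that $U_{12}(t)=0$. Put $M^*=UKJU^{-1}J$. Then, for every
measurable function $\varphi$ on words subject to the above bound,
\[
\int M[\sigma]\,\varphi(\sigma|_S)\,d\sigma
=U_{11}(t)\int M^*[\rho]\,\varphi(\rho)\,d\rho .
\]
\end{lem}

\begin{proof}
We first sum over the letters deleted between two kept letters $r\ne s$. Consider the
words $\tau$, possibly empty, such that the first step of $r\tau s$ is of kind $i$ and
its last step is of kind $j$. Weight the letters of $\tau$ by $N$, with their types
taken in $r\tau s$. Let $\Gamma_{ij}(r,s)$ be the integral of the product of these
weights over all such $\tau$. We factor $\Gamma$ by the classical argument for the
Green's matrix of a two-point boundary value problem.

Fix $0<r<t$, and let $g(s)$ be row $i$ of $\Gamma(r,s)$. Splitting off the last letter
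$\ell$ of $\tau$ gives
\begin{equation}\label{green}
\begin{split}
g_1(s)&=\chi(i=1,\ r<s)+\int_0^s(gN)_1(\ell)\,d\ell,\\
g_2(s)&=\chi(i=2,\ r>s)+\int_s^t(gN)_2(\ell)\,d\ell,
\end{split}
\end{equation}
where $\chi$ is $1$ if its condition holds and $0$ otherwise. Hence $g'=gNJ$ on each
side of $r$. Moreover, $g_1(0)=0$, $g_2(t)=0$, and $g(r+)-g(r-)$ is row $i$ of $J$.

The matrix $U$ is invertible on $[0,t]$, so on each side of $r$ the row $g$ is a
constant combination of the rows of $U$. Since $U_{12}(t)=0$, we have
$U_{22}(t)\ne0$. Thus $g_2(t)=0$ forces $g$ to be a multiple of the first row for
$s>r$. Likewise $g_1(0)=0$ forces $g$ to be a multiple of the second row for $s<r$.
There is therefore a matrix $V(r)$ such that
\begin{equation}\label{factor}
\Gamma_{ij}(r,s)=V_{ic}(r)\,U_{cj}(s),
\end{equation}
where $c=1$ if $r<s$ and $c=2$ if $r>s$. The jump at $s=r$ gives $VJU=J$, that is,
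\[
V=JU^{-1}J.
\]
For $r=0$ and $i=1$, the equations \eqref{green} give $g_1(0+)=1$ and $g_2(t)=0$, so
that $\Gamma_{1j}(0,s)=U_{1j}(s)$.

Now consider all factorizations $\sigma=\tau_0\rho_1\tau_1\cdots\rho_n\tau_n$, where
the $\rho_l$ are letters. Weight the $\rho_l$ by $K$ and the other letters by $N$,
with types taken in $\sigma$. The product is $M[\sigma]$ if $\rho=\sigma|_S$, and is
zero otherwise. For fixed $\rho$, its integral over $\tau_0,\ldots,\tau_n$ is the
$(1,1)$ entry of
\[
\Gamma(0,\rho_1)K(\rho_1)\Gamma(\rho_1,\rho_2)\cdots K(\rho_n)\Gamma(\rho_n,t).
\]
Let $c_0,\ldots,c_n$ be the kinds of the steps of $0\rho_1\cdots\rho_nt$, so that
$c_0=c_n=1$. By \eqref{factor}, this entry equals
\[
U_{11}(t)\prod_{l=1}^n(UKV)_{c_{l-1}c_l}(\rho_l)=U_{11}(t)\,M^*[\rho].
\]
It remains to multiply by $\varphi(\rho)$ and integrate over $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
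Give the weights arbitrary complex values. Suppose that $M_k$ is analytic near
$(s,t)=(0,0)$, as $M_0$ is. Let $\Phi$ be the solution of
$\partial\Phi/\partial s=\Phi N_kJ$ for which $\Phi(0,t)$ is the identity matrix. The
conditions on $U_k$ are equivalent to
\[
U_k=\begin{pmatrix}1&c_k\\0&1\end{pmatrix}\Phi,\qquad
c_k(t)=-\frac{\Phi_{12}(t,t)}{\Phi_{22}(t,t)}.
\]
As $\Phi_{22}(0,0)=1$, the matrices $U_k$, $U_k^{-1}$ and $M_{k+1}$ are well defined
and analytic near $(0,0)$. In particular, all our matrices are bounded there, and
Lemma \ref{extract} applies for small $t>0$.

Define functions on words by $\varphi_{m+1}=1$ and
$\varphi_k(\sigma)=X_k[\sigma]\,\varphi_{k+1}(\sigma|_{S_k})$. Put
\[
I_k=\int M_k[\sigma]\,\varphi_{k+1}(\sigma|_{S_k})\,d\sigma .
\]
A word has as many valleys as peaks, so $\varphi_0(\pi)$ is the summand in \eqref{P}.
The words in $(0,t)^n$ with a given relative order form a set of volume $t^n/n!$.
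Hence
\[
I_0=\sum_{n\ge0}P_n\frac{t^n}{n!}.
\]
For $k<m$ we have $M_k^*[\rho]\,X_{k+1}[\rho]=M_{k+1}[\rho]$, and Lemma \ref{extract}
gives
\[
I_k=(U_k)_{11}(t,t)\int M_k^*[\rho]\,\varphi_{k+1}(\rho)\,d\rho
=(U_k)_{11}(t,t)\,I_{k+1}.
\]
For $k=m$ we have $M_m^*=0$. Only the empty word $\rho$ contributes, and so
$I_m=(U_m)_{11}(t,t)$. These identities together give \eqref{product}.
\end{proof}

The last factor of \eqref{product} can be written as in Section 3. Drop the index $m$,
and put $f(s)=U_{22}\exp\int_0^sM_{22}$. At $s=t$ we have $U_{11}=\det U/U_{22}$ and
$\det U=\exp\int_0^t(M_{11}-M_{22})$, so that
\[
U_{11}(t,t)=\frac{\exp\int_0^tM_{11}\,ds}{f(t)}.
\]
If $M_{12}$ does not vanish, the second row of \eqref{system} gives
\begin{equation}\label{scalar}
f''-\Bigl(\frac{M_{12}'}{M_{12}}+M_{11}+M_{22}\Bigr)f'+M_{12}M_{21}f=0,
\qquad f(0)=1,\quad f'(0)=0,
\end{equation}
with derivatives taken in $s$. For $m=0$ this is $f''-(y_0+w_0)f'+x_0f=0$, and we
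obtain Theorem \ref{fu} once more. Here are two examples with $m=1$.

\medskip\noindent{\it The word of descent tops.}
Let $S_0=\{(1,2),(2,2)\}$ and $C=x_0(e^{w_0s}-1)/w_0$. Then
\[
U_0=\begin{pmatrix}e^{w_0s}&0\\ C&1\end{pmatrix},\qquad
M_1=\begin{pmatrix}w_1C&e^{w_0s}\\ x_1e^{-w_0s}C(C+y_0)&y_1(C+y_0)\end{pmatrix}.
\]
By \eqref{scalar}, the generating function is $\exp(w_0t+w_1\int_0^tC)/f(t)$, where
\[
f''-\bigl(w_0+y_0y_1+(y_1+w_1)C\bigr)f'+x_1C(C+y_0)f=0 .
\]
The substitutions in the proof of Theorem \ref{kummer}, now with $h=w_0$, turn this
equation into $(\theta-p)(\theta-q)g=\zeta(\theta-\eta)g$, where
\[
\eta=\frac{\mu(\lambda-y_1)y_0}{(\lambda-\mu)w_0},\qquad
p+q=1-\kappa+\frac{y_0y_1}{w_0},\qquad pq=\frac{\mu x_0}{w_0^2}-\eta\kappa .
\]
For generic weights, a basis of solutions consists of
$e^{pht}\F(p-\eta;1+p-q;\zeta)$ and the function obtained by exchanging $p$ and $q$.

\medskip\noindent{\it The word of double descents.}
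Let $S_0=\{(2,2)\}$. The matrix $U=U_0$ is elementary:
\[
U=\begin{pmatrix}1&c_0(t)\\0&1\end{pmatrix}
\exp\left(s\begin{pmatrix}w_0&-1\\x_0&0\end{pmatrix}\right).
\]
The first factor of \eqref{product} counts the permutations without proper double
descents. The second is determined by
\[
M_1=y_0e^{-w_0s}\begin{pmatrix}w_1U_{12}U_{21}&U_{11}U_{12}\\
x_1U_{21}U_{22}&y_1U_{11}U_{22}\end{pmatrix},
\]
which in this case depends on $t$ as well as on $s$.

\section{The Number of Variables of a Grammar}

We return to the polynomials $P_n$ for iterated peaks. When $\alpha=1$ and
$u_k=v_k=x_k$, we may identify $b_k$ with $a_k$. Then $G_m$ becomes a grammar on
$m+2$ variables:
\begin{equation}\label{small}
\begin{split}
z&\rightarrow z\,(w_0a_0+\cdots+w_ma_m+a_{m+1}),\\
a_{k+1}&\rightarrow x_ka_k^2+a_{k+1}\sum_{j\le k}(y_j+w_j)a_j+\delta_{km}a_{m+1}^2 .
\end{split}
\end{equation}

Let $\mathbb K$ be the field of rational functions in the weights over $\mathbb C$.
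Consider any grammar with coefficients in a field containing $\mathbb K$. We say that
it \emph{generates} the $P_n$ if there are a Laurent polynomial $g$ and a point, at
which $g$ and the rules are defined, such that $P_n$ is the value of $D^n(g)$ at this
point for all $n$. This covers grammars like that of \cite{Fu}, where the variables
are evaluated at the weights themselves. Put $Z=\sum_{n\ge0}P_nt^n/n!$.

\begin{thm}\label{minimal}
The series $Z,Z',\ldots,Z^{(m+1)}$ are algebraically independent over $\mathbb K$.
Consequently, the least number of variables of a grammar that generates the $P_n$ is
$m+2$.
\end{thm}

\begin{proof}
Finitely many polynomials or power series are linearly independent exactly when some
maximal minor of their coefficient matrix is nonzero. Apply this to monomials in given
series whose coefficients are polynomials in the weights. It shows that algebraic
independence over $\mathbb K$ persists over any larger field of constants. It also
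shows that algebraic independence for one specialization of the weights implies
algebraic independence over $\mathbb K$.

\medskip\noindent{\it Step 1: $z,D(z),\ldots,D^{m+1}(z)$ are algebraically independent
over $\mathbb K$, where $D$ is the formal derivative of \eqref{small}.}
Take $x_k=1$ and $y_k=w_k=0$. The elements of $\mathbb C(z,a_1,\ldots,a_{m+1})$ that
are algebraic over $\mathbb C(z,D(z),D^2(z),\ldots)$ form a field closed under $D$.
This field contains all the variables, because
\[
a_{m+1}=D(z)/z,\qquad a_m^2=D(a_{m+1})-a_{m+1}^2,\qquad a_k^2=D(a_{k+1})\quad(k<m).
\]
So the $D^i(z)$ generate a field of transcendence degree $m+2$. If some $D^i(z)$ is
algebraic over $\mathbb C(z,\ldots,D^{i-1}(z))$, then so are all the later
derivatives. This forces $i\ge m+2$.

\medskip\noindent{\it Step 2: $Z,A_1,\ldots,A_{m+1}$ are algebraically independent
over $\mathbb K$.}
The series $A_{m+1}$ vanishes at $x_m=0$, so we may replace it by $A_{m+1}/x_m$. Having
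done so, take $x_m=0$, $x_k=1$ for $k<m$, and $w_k=1$, $y_k=\sqrt2$ for all $k$. With
$\omega=1+\sqrt2$, we get
\[
A_{k+1}'=A_k^2+\omega(A_0+\cdots+A_k)A_{k+1}\quad(0\le k\le m),\qquad
Z'=(A_0+\cdots+A_m)Z .
\]
These functions are entire, and they are positive and nondecreasing for $t>0$. Let
$L_k=\int_0^tA_k$. We claim that, as $t\to+\infty$,
\begin{equation}\label{growth}
A_j=o(A_k)\quad(j<k),\qquad \log A_k=o(L_k).
\end{equation}
This is clear for $k=0$. Assume it for some $k\le m$. From
$(\log A_{k+1})'\ge\omega A_k$ we get $A_{k+1}\ge ce^{\omega L_k}$ for $t\ge1$, with
$c>0$. So both $A_k$ and $A_k^2$ are $o(A_{k+1})$. The differential equation then gives
$(\log A_{k+1})'\sim\omega A_k$. Hence
\[
\log A_{k+1}\sim\omega L_k,\qquad L_k=o(L_{k+1}),
\]
and \eqref{growth} holds for $k+1$. It also follows that $\log Z\sim L_m$.

Consider a monomial $Z^{d}A_1^{d_1}\cdots A_{m+1}^{d_{m+1}}$ with integer exponents,
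not all zero. If $(d,d_{m+1})\ne(0,0)$, its logarithm is asymptotic to
$(d+\omega d_{m+1})L_m$, and the coefficient is nonzero since $\omega$ is irrational.
Otherwise its logarithm is asymptotic to $\omega d_kL_{k-1}$, where $k$ is the largest
index with $d_k\ne0$. In both cases the monomial tends to $0$ or to $\infty$. Thus in
any nonzero polynomial in $Z,A_1,\ldots,A_{m+1}$ one term dominates all the others, and
the polynomial does not vanish identically.

\medskip
By Step 2, the homomorphism $g\mapsto\gen(g,t)$ is injective on
$\mathbb K[z,a_1,\ldots,a_{m+1}]$. It sends $D^i(z)$ to $Z^{(i)}$, so Step 1 yields the
first assertion.

Suppose that a grammar on $N$ variables generates the $P_n$ from $g$. Then $g$ and its
first $N$ formal derivatives are algebraically dependent, and hence so are
$Z,\ldots,Z^{(N)}$. Therefore $N\ge m+2$, and \eqref{small} attains this bound.
\end{proof}

Finally, one may give weights to all levels at once, since $\pi^{(k)}$ is eventually
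empty. For each $m$, setting the weights above level $m$ equal to $1$ returns the series
$Z$ of Theorem \ref{minimal}. By the specialization argument above, the generating
function for all levels and all its derivatives are algebraically independent. It
therefore satisfies no algebraic differential equation, and no grammar on finitely many
variables generates its coefficients.

\end{document}
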